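\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{\bf Gaussian Learning-Without-Recall with Anisotropic Noise:\\
The Worst-Case Exponent and the Onset of Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Gaussian Learning-Without-Recall model of Wang and Chazelle, memoryless Bayesian agents learn a real number over any dynamic network of outdegree at most $d$, provided that each of them hears the truth at least once every $\kappa$ steps. We determine how much of this guarantee survives when the unknown is a vector of dimension at least two and each speaker has her own noise precision matrix, with eigenvalues in $[1,K]$. For all $K\ge1$ and $d\kappa\ge2$, we find the exact exponent of the polynomial rate, in the worst case over networks of any size, noise matrices, and priors. If $(d\kappa-1)(K-1)^2<4(K+1)$, the agents learn the truth almost surely. If the inequality is strictly reversed, there are systems in which the largest error tends to infinity almost surely while every posterior variance tends to zero. Periodic networks have the same threshold, and we find the exact worst-case exponent of their expected means. For fixed $K>1$, it stays bounded as $d\kappa$ grows, whereas aperiodic networks can make the error grow like $t^{\Omega(d\kappa)}$.
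\end{abstract}

\section{Introduction}

An opinion usually concerns several quantities at once, and a speaker who is clear about one combination of them may be vague about another. A Bayesian listener takes this into account by trusting each speaker more in some directions than in others. Suppose that all members of a social network do so, and that all of them have regular access to the truth. Must they learn it? If not, how much conversation can they afford, and how fast can their errors grow?

We answer these questions for the Learning-Without-Recall rule of Rahimian and Jadbabaie~\cite{RJ}, in the Gaussian form studied by Wang and Chazelle~\cite{WC}; see also~\cite{CW}. In~\cite{WC}, the state is a real number and all speakers have the same noise variance. Each agent receives at most $d$ signals per step and hears the truth at least once every $\kappa$ steps. The beliefs then converge to the truth almost surely, and the expected means do so at the rate $O(t^{-1/(2d\kappa)})$. The authors note that the exponent can be brought arbitrarily close to $1/(d\kappa)$, and a periodic example of Wang~\cite{W} shows that it can go no further. On the line, therefore, peers can delay learning but never prevent it.

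We keep the update rule and the assumption on the network, let the state be a vector, and give each speaker a fixed noise precision matrix with eigenvalues between $1$ and $K$. Our main result is the exact worst-case exponent in every dimension $m\ge2$. It equals $1/(d\kappa)$ at $K=1$ and changes sign at
\[
(d\kappa-1)(K-1)^2=4(K+1).
\]
Thus, for every $K>1$, the guarantee of~\cite{WC} fails once $d\kappa$ is large enough. As an illustration, suppose that all noise standard deviations, in all directions, are within a factor of two of one another, and that everyone hears the truth at every step. With two peers per step, the agents always learn. With three, they can be driven to infinity.

The threshold is the same for periodic networks as for arbitrary ones, but the speed of divergence is not. On a periodic network, the growth exponent of the expected means is less than $(K+1)/(2\sqrt K)-1$, whatever the degree. On an aperiodic one, it can be proportional to $d\kappa$. The worst networks make the agents take turns: an agent ignores her peers while their errors are small, which keeps her confidence low, and listens to them just before it is her turn to speak.

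\medskip\noindent
\textbf{Further background.}
The closest results are those of~\cite{WC} and~\cite{W}, which together give the exponent at $K=1$; we claim no novelty for that value. Their proofs rest on the fact that, as in DeGroot's model~\cite{DG}, expected opinions evolve by convex combinations. Uribe and Jadbabaie~\cite{UJ} study growing self-confidence with scalar weights and finitely many hypotheses. It is classical that an average with matrix weights can leave the convex hull of its terms; see Chamberlain and Leamer~\cite{CL}. Matrix-weighted consensus is nevertheless stable when an edge carries the same weight in both directions~\cite{TA,TTA}. That symmetry is absent here, even on undirected graphs, because the weight belongs to the speaker. Our placement of agents on a circle recalls cyclic pursuit with a rotated line of sight~\cite{PF}, which can spiral outward. The gains there are rotations, while our weights are positive definite and accumulate according to Bayes' rule.

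\medskip\noindent
\textbf{Organization.}
Section~\ref{sec:prelim} defines the model, states the results, and proves the matrix inequality behind them. Section~\ref{sec:expected} gives matching bounds for the expected means. Section~\ref{sec:mean} turns them into almost-sure bounds and closes with two small examples on fixed networks.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Model}

The state space is $\mathbb R^m$, with Euclidean norm $|\cdot|$. The learners are the agents $1,\dots,n$. Agent $0$ is the truth, which we place at the origin: $x_{t,0}=0$. At time $t$, learner $i$ holds the belief $\mathcal N(x_{t,i},P_{t,i}^{-1})$. The initial means and the positive definite precision matrices $P_{0,i}$ are given.

At time $t$, learner $i$ listens to a set $\Gamma_t(i)\subseteq\{0,\dots,n\}$, whose size is her outdegree. These sets are fixed in advance. A signal from a learner is called a \emph{peer signal}. Our upper bounds allow self-loops, and our constructions use none.

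\subsection{Signals and Updates}

Each agent $j\ge0$ has a fixed, symmetric, positive definite matrix $H_j$. At each step she draws a point from her belief, adds independent $\mathcal N(0,H_j^{-1})$ noise, and sends the result to her listeners. Her signal is thus $x_{t,j}+v_{t,j}$, where $v_{t,j}$ is a centered Gaussian vector. A listener treats it as an observation of the state with noise precision $H_j$, so Bayes' rule gives
\begin{equation}\label{eq:update}
P_{t+1,i}=P_{t,i}+\sum_{j\in\Gamma_t(i)}H_j,\qquad
P_{t+1,i}\,x_{t+1,i}=P_{t,i}\,x_{t,i}+\sum_{j\in\Gamma_t(i)}H_j(x_{t,j}+v_{t,j}).
\end{equation}
The precisions are deterministic and nondecreasing. Hence the $v_{t,j}$ are independent and their covariances are uniformly bounded. We use nothing else about them, so the truth's own signal may also be taken noiseless. The model of~\cite{WC} is the case $m=1$ with all $H_j$ equal.

\subsection{The Dynamics in Cumulative Form}

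Put $W_{t,i}=\sum_{s<t}\sum_{j\in\Gamma_s(i)}H_jv_{s,j}$. Summing~\eqref{eq:update} over time gives
\begin{equation}\label{eq:sum}
P_{t,i}\,x_{t,i}=P_{0,i}\,x_{0,i}+\sum_{s<t}\sum_{j\in\Gamma_s(i)}H_jx_{s,j}+W_{t,i},
\end{equation}
and, for $t<t'$,
\begin{equation}\label{eq:inc}
P_{t',i}(x_{t',i}-x_{t,i})=\sum_{t\le s<t'}\sum_{j\in\Gamma_s(i)}H_j(x_{s,j}-x_{t,i})+W_{t',i}-W_{t,i}.
\end{equation}
As in~\cite{WC}, we call $x_t=(x_{t,i})_i$ the \emph{mean process} and $y_t=\mathbb E\,x_t$ the \emph{expected mean process}. The latter satisfies~\eqref{eq:sum} and~\eqref{eq:inc} with $W=0$. Errors are measured by $\|x_t\|=\max_i|x_{t,i}|$. \emph{Truthful consensus} means that $\|x_t\|\to0$ and $P_{t,i}^{-1}\to0$ for every learner.

\subsection{Our Results}

A \emph{$(K,d,\kappa)$-system} is a system, with any finite number of learners and any priors, in which:
\begin{itemize}
\item $I\preceq H_j\preceq KI$ for all $j\ge0$;
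\item $|\Gamma_t(i)|\le d$ for all $t$ and $i$;
\item every learner listens to the truth at least once in any $\kappa$ consecutive steps.
\end{itemize}
The lower bound on $H_j$ only fixes the units. The last condition is the truth-hearing assumption of~\cite{WC}. It implies
\begin{equation}\label{eq:prec}
P_{t,i}\succeq P_{0,i}+\lfloor t/\kappa\rfloor I,
\end{equation}
so the posterior variances always vanish. We write $L=d\kappa$ and assume $L\ge2$, since otherwise there are no peer signals. A learner receives at most $L-1$ peer signals in any $\kappa$ consecutive steps.

To state the exponent, define for $1\le w\le K$ and $R\ge0$
\begin{equation}\label{eq:g}
h(w)=\frac{w^2+K}{K+1},\qquad g(R)=\max_{1\le w\le K}\bigl(wR-h(w)\bigr).
\end{equation}
Maximizing the quadratic yields
\[
g(R)=\begin{cases}
R-1, & R\le \frac2{K+1},\\[2pt]
\frac{K+1}{4}R^2-\frac{K}{K+1}, & \frac2{K+1}\le R\le\frac{2K}{K+1},\\[2pt]
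K(R-1), & R\ge\frac{2K}{K+1}.
\end{cases}
\]
The function $g$ is continuous and strictly increasing, and it vanishes at $R_0=2\sqrt K/(K+1)$. With $g_+=\max(g,0)$, let
\[
F(\beta)=(L-1)\int_0^1 g_+(u^{-\beta})\,du\qquad(\beta<1).
\]
Then $F$ is finite, continuous, nondecreasing, and strictly increasing where positive. It tends to $0$ as $\beta\to-\infty$, and $g(R)\ge R-1$ gives $F(1/L)\ge1$. So there is a unique $\beta^*$ with
\[
F(\beta^*)=1,\qquad\text{and}\qquad \beta^*\le 1/L\le 1/2 .
\]

In what follows, $O(\cdot)$ and $\Omega(\cdot)$ refer to all large $t$. Their constants may depend on the system and on $\beta$, and in almost-sure statements on the outcome. Negative exponents mean growth.

\begin{theorem}\label{thm:main}
Let $m\ge2$, $K\ge1$, and $L=d\kappa\ge2$.
\begin{enumerate}
\item[(a)] For every $\beta<\beta^*$, every $(K,d,\kappa)$-system satisfies $\|y_t\|=O(t^{-\beta})$ and, almost surely, $\|x_t\|=O(t^{-\beta})$.
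\item[(b)] For every $\beta>\beta^*$, some $(K,d,\kappa)$-system satisfies $\|y_t\|=\Omega(t^{-\beta})$ and, if $\beta<1/2$, almost surely $\|x_t\|=\Omega(t^{-\beta})$. Its number of agents may depend on $\beta$.
\end{enumerate}
\end{theorem}

For periodic networks, the exponent is $\beta^\circ=1-\Lambda$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{1\le w\le K}\frac{(L-1)w}{1+(L-1)h(w)},
\qquad\text{or equivalently}\qquad (L-1)\,g(1/\Lambda)=1 .
\end{equation}

\begin{theorem}\label{thm:periodic}
Under the same hypotheses, every $(K,d,\kappa)$-system with a periodic network satisfies $\|y_t\|=O(t^{-\beta^\circ})$. For every $\beta>\beta^\circ$, the conclusion of Theorem~\ref{thm:main}(b) holds for some system of period $2\kappa$.
\end{theorem}

At $K=1$, both exponents equal $1/L$. For $K>1$, they have the same sign but can be far apart.

\begin{corollary}\label{cor}
Let $m\ge2$ and $L=d\kappa\ge2$.
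\begin{enumerate}
\item[(a)] If $(L-1)(K-1)^2<4(K+1)$, every $(K,d,\kappa)$-system reaches truthful consensus almost surely, at a polynomial rate.
\item[(b)] If $(L-1)(K-1)^2>4(K+1)$, then in some $(K,d,\kappa)$-system of period $2\kappa$, the error $\|x_t\|$ almost surely grows at least like a positive power of $t$.
\item[(c)] Fix $K>1$. Then $\beta^\circ>1-(K+1)/(2\sqrt K)$ for all $L$, whereas $\beta^*\sim-c_KL$ as $L\to\infty$, with $c_K=\int_{R_0}^1 g(R)\,dR/R>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
By monotonicity of $F$ and $g$, both $\beta^*$ and $\beta^\circ$ have the sign of $1-(L-1)g(1)$, and $g(1)=(K-1)^2/(4(K+1))$. So (a) and (b) follow from the theorems and~\eqref{eq:prec}. For (c), note that $\Lambda<\max_w w/h(w)=1/R_0$. Next, for $b>0$, the substitution $R=u^b$ gives
\[
F(-b)=\frac{L-1}{b}\int_{R_0}^1 g(R)\,R^{1/b-1}\,dR .
\]
For fixed $b$, this tends to infinity with $L$. The root $b=-\beta^*$ therefore tends to infinity too, and the integral at the root tends to $c_K$.
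\end{proof}

Exactly at the threshold, both exponents are zero, and we make no claim about consensus there.

\subsection{A Matrix Inequality and Its Extremal Cases}

The quantity $g(R)$ is the strongest outward push that a signal at distance $R$ from the truth can exert on an opinion at distance $1$. Part (a) below uses a standard step in the proof of Kantorovich's inequality~\cite{HJ}. Since $(w-1)(K-w)\ge0$, we have $1\le h(w)\le w$, so we may define the angle $\phi(w)=\arccos(h(w)/w)$.

\begin{lemma}\label{lem:matrix}
Let $e$ be a unit vector.
\begin{enumerate}
\item[(a)] If $I\preceq H\preceq KI$, then $e^TH(z-e)\le g(|z|)$ for all $z$.
\item[(b)] If $1\le w\le K$ and the unit vector $f$ makes the angle $\phi(w)$ with $e$, then $He=wf$ for some symmetric $H$ with $I\preceq H\preceq KI$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $w=|He|\in[1,K]$. From $(H-I)(KI-H)\succeq0$ we get $e^THe\ge h(w)$, and $e^THz\le w|z|$ by Cauchy--Schwarz.

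(b) If $w=1$, then $f=e$ and $H=I$ works. Otherwise put $h=h(w)>1$ and $a=wf-e$. Then $a^Te=h-1$ and $|a|^2=w^2-2h+1=(K-1)(h-1)$. The matrix $H=I+aa^T/(h-1)$ has eigenvalues $1$ and $K$, and $He=e+a=wf$.
\end{proof}

Call $w$ \emph{commensurable} if $\phi(w)/\pi$ is rational. Such values are dense in $[1,K]$. This is trivial for $K=1$, and otherwise $\phi$ is continuous and constant on no interval.

Our constructions use part (b) in mirror-image pairs. Fix a plane in $\mathbb R^m$. For a unit vector $e$ in this plane, let $e_w^\pm$ be its rotations by $\pm\phi(w)$, and let $H^\pm_{e,w}$ be the corresponding matrices. Then
\begin{equation}\label{eq:pair}
H^\pm_{e,w}\,e=w\,e_w^\pm,\qquad \bigl(H^+_{e,w}+H^-_{e,w}\bigr)e=2h(w)\,e .
\end{equation}

\section{The Expected Mean Process}\label{sec:expected}

We begin with the upper bound, in a deterministic form that will also absorb the noise. The idea is to look at a time when the rescaled error sets a record. At such a time, the peer signals cannot have offset the inward pull of the truth.

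\begin{lemma}\label{lem:upper}
Let $\beta<\beta^*$. In a $(K,d,\kappa)$-system, any sequence $(x_t)$ that satisfies~\eqref{eq:sum} with $\|W_t\|=O(t^{1-\beta})$ obeys $\|x_t\|=O(t^{-\beta})$. In particular, $\|y_t\|=O(t^{-\beta})$.
\end{lemma}

\begin{proof}
Suppose that $C_t=(t+1)^\beta\|x_t\|$ is unbounded. Then there are infinitely many times $t$ with $C_t=\max_{s\le t}C_s>0$, and $C_t\to\infty$ along them. At such a time, choose $i$ with $x_{t,i}=re$, where $r=\|x_t\|$ and $|e|=1$. Multiply~\eqref{eq:sum} by $e^T/r$ and expand $P_{t,i}$ to obtain
\begin{equation}\label{eq:balance}
\sum_{s<t}\sum_{j\in\Gamma_s(i)}e^TH_j\Bigl(\frac{x_{s,j}}r-e\Bigr)
=e^TP_{0,i}e-\frac{e^T(P_{0,i}x_{0,i}+W_{t,i})}{r}\ \ge\ -O(t/C_t)=-o(t).
\end{equation}

On the left, there are at least $\lfloor t/\kappa\rfloor$ terms with $j=0$, and each is at most $-1$. By Lemma~\ref{lem:matrix}(a) and the choice of $t$, a peer signal received at time $s$ contributes at most
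\[
f_s=g_+\Bigl(\Bigl(\frac{s+1}{t+1}\Bigr)^{-\beta}\Bigr).
\]
The sequence $f_0,\dots,f_{t-1}$ is nonnegative and monotone, and its maximum is $o(t)$ because $\beta<1$. Cut time into blocks of $\kappa$ steps, each containing at most $L-1$ peer signals. With at most two exceptions, the maximum of $f_s$ on a block is bounded by its average on the adjacent full block on the side where $f_s$ is larger. The peer signals therefore contribute at most
\[
\frac{L-1}{\kappa}\sum_{s<t}f_s+o(t)=\frac t\kappa F(\beta)+o(t),
\]
since the Riemann sums of a monotone integrable function converge. The left side of~\eqref{eq:balance} is thus at most $(F(\beta)-1)t/\kappa+o(t)$. As $F(\beta)<1$, this is a contradiction.
\end{proof}

In dimension one, the same proof works with $K(R-1)_+$ in place of $g_+(R)$ and gives every exponent below $1/(1+K(L-1))$. So unequal noise levels alone never cause divergence, and the hypothesis $m\ge2$ is needed.

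The proof of Lemma~\ref{lem:upper} appears wasteful. To make it tight at time $t$, the signal received at time $s$ must use the $w$ that attains $g((s/t)^{-\beta})$, and must be withheld if this value is negative. In general, no single choice suits all later times $t$. We get around this by preparing different agents for different times, and letting each be heard only at the times for which she was prepared.

\begin{lemma}\label{lem:lower}
Let $m\ge2$ and $\beta^*<\beta<1$. Some $(K,d,\kappa)$-system, with $H_0=I$ and $P_{0,i}=I$ for all $i$, satisfies $\|y_t\|=\Omega(t^{-\beta})$.
\end{lemma}

\begin{proof}
\emph{Parameters.} Since $F(\beta)>1$, there is $\delta\in(0,1)$ with
\[
(L-1)\int_\delta^1g_+(u^{-\beta})\,du>1+(L-1)K\delta .
\]
Put $q=\delta^{-1/N}$. As $N\to\infty$, we have $q\to1$, and the Riemann sum $\sum_{l=1}^N(q-1)q^{-l}g_+(q^{\beta l})$ tends to the integral. Fix a large $N$ and let $J=\{1\le l\le N: g(q^{\beta l})>0\}$. For $l\in J$, choose a commensurable $w_l$ that nearly attains $g(q^{\beta l})$ in~\eqref{eq:g}, and write $h_l=h(w_l)$. We can thus ensure that
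\begin{equation}\label{eq:gain}
(L-1)(q-1)\sum_{l\in J}q^{-l}\bigl(w_lq^{\beta l}-h_l\bigr)>q+(L-1)Kq^{-N}.
\end{equation}

\emph{Agents.} By commensurability, some nonempty finite set $E$ of unit vectors in our plane is invariant under the rotations by $\pm\phi(w_l)$, $l\in J$. Create $d$ learners for each combination of a \emph{direction} in $E$, a \emph{phase} in $\mathbb Z/(N+1)\mathbb Z$, and a noise precision in the finite set $\{H^\pm_{e,w_l}:e\in E,\ l\in J\}$. Learner $i$, of direction $e_i$, has prior $\mathcal N(e_i,I)$.

\emph{Network.} Cut time into blocks of $\kappa$ steps. Everyone hears the truth at the first step of each block, which leaves each learner $L-1$ free slots per block. Group the blocks into epochs $k=0,1,\dots$, where epoch $k$ has $\ell_k=2\lceil(q-1)q^k\rceil$ blocks. With $b_k=\ell_0+\dots+\ell_{k-1}$,
\begin{equation}\label{eq:epochs}
\ell_k\sim2(q-1)q^k,\qquad b_k\sim2q^k .
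\end{equation}
In epoch $k$, the \emph{countdown} of a learner is the number $l\in\{0,\dots,N\}$ for which $k+l$ is congruent to her phase. She is \emph{on stage} if $l=0$. A learner of direction $e$ and countdown $l$ behaves as follows.
\begin{itemize}
\item If $l\notin J$, and in particular when she is on stage, she hears only the truth.
\item If $l\in J$, she fills all her free slots with on-stage learners. In the first half of the epoch she uses those of direction $e^+_{w_l}$ and noise precision $H^+_{e,w_l}$. In the second half she uses those of direction $e^-_{w_l}$ and noise precision $H^-_{e,w_l}$.
\end{itemize}
There are $d$ on-stage learners of each kind, so this defines a $(K,d,\kappa)$-system.

\emph{Analysis.} Let $\rho_k$ be the minimum of $e_i^Ty_{t,i}$ over the times $t$ of epoch $k$ and the learners $i$ then on stage. Consider such a pair $t,i$. All the peer signals received by $i$ belong to completed epochs, in each of which the two signs occurred equally often. By~\eqref{eq:pair}, $P_{t,i}e_i=\alpha e_i$ for some $\alpha>0$. Moreover, if $i$ heard $j$ with countdown $l$, then $e_i^TH_j=w_le_j^T$. Multiplying the expectation of~\eqref{eq:sum} by $e_i^T$ therefore gives the exact identity
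\[
\alpha\,e_i^Ty_{t,i}=1+\sum w_l\,e_j^Ty_{s,j}.
\]
The sum is over the peer signals $(s,j)$ received by $i$ before time $t$, and $l$ is her countdown at time $s$. In each term, $j$ was on stage at time $s$, in an earlier epoch. By induction, $\rho_k>0$ for all $k$.

For $k\ge N$, we drop the terms older than epoch $k-N$ and obtain
\begin{equation}\label{eq:rho}
\rho_k\ \ge\ \frac{(L-1)\sum_{l\in J}\ell_{k-l}\,w_l\,\rho_{k-l}}
{1+b_{k+1}+(L-1)\sum_{l\in J}\ell_{k-l}\,h_l+(L-1)K\,b_{k-N}} .
\end{equation}
The four terms of the denominator bound the contributions to $\alpha=e_i^TP_{t,i}e_i$ of the prior, the truth, the peer signals of the last $N$ epochs, and the older peer signals.

Let $\theta_k$ be the right side of~\eqref{eq:rho} with each $\rho_{k-l}$ replaced by $q^{\beta l}$. By~\eqref{eq:epochs} and~\eqref{eq:gain},
\[
\lim_{k\to\infty}\theta_k=
\frac{(L-1)(q-1)\sum_{l\in J}q^{-l}w_lq^{\beta l}}
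{q+(L-1)(q-1)\sum_{l\in J}q^{-l}h_l+(L-1)Kq^{-N}}>1 .
\]
Choose $k_1\ge N$ with $\theta_k\ge1$ for all $k\ge k_1$, and then $c>0$ with $\rho_k\ge cq^{-\beta k}$ for all $k<k_1$. By~\eqref{eq:rho} and induction, $\rho_k\ge cq^{-\beta k}$ for all $k$. Every time $t$ in epoch $k\ge1$ satisfies $t=\Theta(q^k)$ and $\|y_t\|\ge\rho_k$, which proves the lemma.
\end{proof}

A periodic network cannot tailor a signal to its age. Its behavior is governed by a single averaging operator.

\begin{lemma}\label{lem:periodic}
Every periodic $(K,d,\kappa)$-system satisfies $\|y_t\|=O(t^{\Lambda-1})$. If $m\ge2$ and $0<\eta\le1/2$, some $(K,d,\kappa)$-system of period $2\kappa$ satisfies $\|y_t\|=\Omega(t^{\Lambda-1-\eta})$.
\end{lemma}

\begin{proof}
We may take the period $p$ to be a multiple of $\kappa$. For $z=(z_1,\dots,z_n)$, with $z_0=0$, define
\begin{equation}\label{eq:T}
Q_i=\sum_{s<p}\sum_{j\in\Gamma_s(i)}H_j,\qquad
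(Tz)_i=Q_i^{-1}\sum_{s<p}\sum_{j\in\Gamma_s(i)}H_jz_j .
\end{equation}
Suppose that $\|z\|=1$ and $(Tz)_i=re$, with $r>0$ and $|e|=1$. By Lemma~\ref{lem:matrix}(a),
\[
0=\sum_{s<p}\sum_{j\in\Gamma_s(i)}e^TH_j(z_j/r-e)\le\frac p\kappa\bigl((L-1)g_+(1/r)-1\bigr).
\]
Comparing with~\eqref{eq:Lambda} gives $r\le\Lambda$. So $T$ has operator norm at most $\Lambda$.

Write $z^k=y_{kp}$. By~\eqref{eq:inc} and~\eqref{eq:prec}, the expected means move by $O(\|z^{k-1}\|/k)$ during the $k$th period. Also $P_{kp,i}^{-1}=Q_i^{-1}/k+O(k^{-2})$. Applying~\eqref{eq:inc} to the whole period, we get
\begin{equation}\label{eq:euler}
z^k=\Bigl(1-\frac1k\Bigr)z^{k-1}+\frac1k\,Tz^{k-1}+O\bigl(k^{-2}\|z^{k-1}\|\bigr).
\end{equation}
Hence $\|z^k\|\le(1+(\Lambda-1)/k+O(k^{-2}))\|z^{k-1}\|$, and the upper bound follows.

For the lower bound, choose a commensurable $w$ with
\[
\lambda=\frac{(L-1)w}{1+(L-1)h(w)}\ge\Lambda-\eta .
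\]
Take a nonempty finite set $E$ of unit vectors in our plane that is invariant under rotation by $\pm\phi(w)$. Create $d+1$ learners for each combination of a direction in $E$ and a noise precision in $\{H^\pm_{e,w}:e\in E\}$, and set $H_0=I$. Everyone hears the truth at the first step of each block of $\kappa$ steps. A learner of direction $e$ fills her free slots with other learners of direction $e_w^\pm$ and noise precision $H^\pm_{e,w}$, the sign alternating from block to block. The period is $p=2\kappa$. By~\eqref{eq:pair}, $Q_ie_i=2(1+(L-1)h(w))e_i$, and so
\[
e_i^T(Tz)_i\ge\lambda\,\rho(z),\qquad\text{where }\ \rho(z)=\min_{j\ge1}e_j^Tz_j .
\]

Give learner $i$ the prior mean $e_i$ and the prior precision $k_0Q_i$, where $k_0$ is a large integer, and now write $z^k=y_{(k-k_0)p}$. Between $z^{k-1}$ and $z^k$, her precision grows from $(k-1)Q_i$ to $kQ_i$. Thus~\eqref{eq:euler} holds for $k>k_0$ with a constant independent of $k_0$, as are all the constants below. It gives $\|z^k\|\le C(k/k_0)^{\Lambda-1}$, and then
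\[
\rho(z^k)\ge\Bigl(1+\frac{\lambda-1}k\Bigr)\rho(z^{k-1})-C'k^{-2}(k/k_0)^{\Lambda-1}.
\]
Divide by $\Pi_k=\prod_{k_0<j\le k}(1+(\lambda-1)/j)=\Theta((k/k_0)^{\lambda-1})$ and sum. Since $\rho(z^{k_0})=1$ and $\Lambda-\lambda\le1/2$,
\[
\frac{\rho(z^k)}{\Pi_k}\ge1-C''\sum_{j>k_0}j^{-2}(j/k_0)^{1/2}\ge1-\frac{2C''}{k_0}.
\]
For large $k_0$, we conclude that $\|z^k\|=\Omega(k^{\lambda-1})$. The relative change within a period is $O(1/k)$, so $\|y_t\|=\Omega(t^{\lambda-1})$.
\end{proof}

\section{The Mean Process}\label{sec:mean}

It remains to show that the noise can neither spoil the upper bound nor rescue the agents in our constructions.

\begin{lemma}\label{lem:noise}
In any $(K,d,\kappa)$-system, the following hold.
\begin{enumerate}
\item[(a)] If $\beta<\beta^*$, then $\|x_t\|=O(t^{-\beta})$ almost surely.
\item[(b)] If $\|y_t\|=\Omega(t^{-\beta_0})$ and $\beta_0<\beta<1/2$, then $\|x_t\|=\Omega(t^{-\beta})$ almost surely.
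\end{enumerate}
\end{lemma}

\begin{proof}
Each $W_{t,i}$ is a centered Gaussian vector with covariance $O(t)$. By the Gaussian tail bound and the Borel--Cantelli lemma, almost surely
\begin{equation}\label{eq:W}
\|W_t\|=O\bigl(\sqrt{t\log t}\,\bigr).
\end{equation}
Since $\beta^*\le1/2$, part (a) follows by applying Lemma~\ref{lem:upper} to each such outcome.

For (b), let $Z\sim\mathcal N(\mu,\sigma^2)$ with $\mu>0$. If $\sigma>0$, the density of $Z$ on $[-\mu/2,\mu/2]$ is at most
\[
\sup_{\sigma>0}\frac{\exp(-\mu^2/(8\sigma^2))}{\sigma\sqrt{2\pi}}<\frac1{2\mu}.
\]
Hence $\mathbb P[\,|Z|\le\mu/k^2\,]\le k^{-2}$ for $k\ge2$, whatever the variance. At time $t=2^k$, choose $i$ and a unit vector $e$ with $e^Ty_{t,i}=\|y_t\|$, and take $Z=e^Tx_{t,i}$, which is Gaussian by~\eqref{eq:update}. By Borel--Cantelli, almost surely
\begin{equation}\label{eq:dyadic}
\|x_{2^k}\|\ge\|y_{2^k}\|/k^2\qquad\text{for all large }k.
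\end{equation}

To reach the other times, combine~\eqref{eq:inc}, \eqref{eq:prec}, and~\eqref{eq:W}. Almost surely, there is a constant $C$ such that, for large $t$ and $t<t'\le2t$,
\[
\|x_{t'}\|\le C\Bigl(\|x_t\|+\sqrt{(\log t)/t}\Bigr)+\frac Ct\sum_{t\le s<t'}\|x_s\| .
\]
The discrete Gr\"onwall inequality gives $\|x_{t'}\|\le C'\bigl(\|x_t\|+\sqrt{(\log t)/t}\bigr)$. Let $t'$ be the power of two in $(t,2t]$. By~\eqref{eq:dyadic},
\[
\|x_t\|\ge\Omega\bigl(t^{-\beta_0}/\log^2t\bigr)-\sqrt{(\log t)/t}=\Omega(t^{-\beta}).\qedhere
\]
\end{proof}

Theorem~\ref{thm:main}(a) is Lemma~\ref{lem:upper} together with Lemma~\ref{lem:noise}(a). For Theorem~\ref{thm:main}(b), apply Lemma~\ref{lem:lower} with an exponent $\beta_0$ strictly between $\beta^*$ and $\min(\beta,1)$, and then Lemma~\ref{lem:noise}(b) if $\beta<1/2$. Theorem~\ref{thm:periodic} follows in the same way from Lemma~\ref{lem:periodic}, with $\eta<\beta-\beta^\circ$. \hfill$\Box$

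\bigskip

The extremal systems may be large, but divergence does not require many agents or even a changing network. We close with two examples.

\medskip\noindent
\textbf{Six agents on an undirected cycle.}
Let $e_1,\dots,e_6$ be the consecutive vertices of a regular hexagon on the unit circle, indexed cyclically. Learner $j$ has prior $\mathcal N(e_j,I)$ and noise precision $H_j=I+(K-1)e_je_j^T$. At every step she hears her two neighbors on the cycle and the truth, whose noise precision is $I$. Since $e_{j-1}+e_{j+1}=e_j$ and $e_j^Te_{j\pm1}=1/2$,
\[
H_{j-1}e_{j-1}+H_{j+1}e_{j+1}=Ke_j,\qquad (I+H_{j-1}+H_{j+1})e_j=\tfrac{K+5}2\,e_j .
\]
By induction, $P_{t,j}e_j=\alpha_te_j$ with $\alpha_t=1+t(K+5)/2$, and $y_{t,j}=r_te_j$ with $r_{t+1}=r_t(\alpha_t+K)/\alpha_{t+1}$. Therefore
\[
r_t=\Theta\bigl(t^{(K-5)/(K+5)}\bigr).
\]
For $K>5$, Lemma~\ref{lem:noise}(b) shows that $\|x_t\|\to\infty$ almost surely. Here $L=3$, for which the threshold of Corollary~\ref{cor} is $K=2+\sqrt5\approx4.24$.

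\medskip\noindent
\textbf{Hearing the truth can cause the divergence.}
Let $u_1,u_2,u_3$ be the standard basis of $\mathbb R^3$ and $\mathbf 1$ their sum. For each $k\in\{1,2,3\}$ and $\sigma=\pm1$, create two twin learners of type $(k,\sigma)$, with noise precision $u_ku_k^T+\eps I$. At every step, each of them hears her twin, one fixed learner of each type $(k',-\sigma)$ with $k'\ne k$, and the truth, for which $H_0=\mathbf 1\mathbf 1^T+\eps I$. For $\eps>0$, a change of units makes this a $(K,4,1)$-system for some $K$.

Consider~\eqref{eq:T} with $p=1$. All the $Q_i$ equal $Q=(1+4\eps)I+\mathbf 1\mathbf 1^T$, so $T$ is defined and continuous at $\eps=0$. There, give each learner of type $(k,\sigma)$ the vector $z_i=\sigma(2u_k-\frac34\mathbf 1)$. Then $u_k^Tz_i=\frac54\sigma$ and $Qz_i=\sigma(2u_k-\mathbf 1)$, so $Tz=\frac54z$. For small $\eps>0$, the operator $T$ thus has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$. With prior precisions $Q$, we have exactly
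\[
y_{t+1}=\Bigl(I+\frac{T-I}{t+2}\Bigr)y_t .
\]
Choose $y_0\ne0$ in the span of the real and imaginary parts of an eigenvector for $\lambda$. Then $\|y_t\|=\Theta(t^{\operatorname{Re}\lambda-1})$, and $\|x_t\|\to\infty$ almost surely by Lemma~\ref{lem:noise}(b).

Now delete the links to the truth and change nothing else. The remaining noise precisions are diagonal, and $P_{t,i}^{-1}=I/((1+3\eps)t)+O(t^{-2})$. Up to an error $O(t^{-2}\|y_t\|)$, each coordinate of $y_{t+1,i}$ is then a convex combination of the same coordinate of the $y_{t,j}$. Since $\sum t^{-2}$ converges, the expected means stay bounded. In this network, they diverge only when the agents hear the truth.

\begin{thebibliography}{99}

\bibitem{RJ}
M.~A. Rahimian and A.~Jadbabaie.
Learning without recall from actions of neighbors.
In \emph{Proc.\ American Control Conference}, pages 1060--1065, 2016.

\bibitem{WC}
C.~Wang and B.~Chazelle.
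Gaussian learning-without-recall in a dynamic social network.
arXiv:1609.05990, 2016.

\bibitem{CW}
B.~Chazelle and C.~Wang.
Iterated learning in dynamic social networks.
\emph{Journal of Machine Learning Research}, 20(29):1--28, 2019.

\bibitem{W}
C.~Wang.
An opinion dynamics model with increasing self-confidence.
arXiv:1609.05732, 2016.

\bibitem{DG}
M.~H. DeGroot.
Reaching a consensus.
\emph{Journal of the American Statistical Association}, 69(345):118--121, 1974.

\bibitem{UJ}
C.~A. Uribe and A.~Jadbabaie.
On increasing self-confidence in non-Bayesian social learning over time-varying directed graphs.
arXiv:1812.09819, 2018.

\bibitem{CL}
G.~Chamberlain and E.~E. Leamer.
Matrix weighted averages and posterior bounds.
\emph{Journal of the Royal Statistical Society, Series B}, 38(1):73--84, 1976.

\bibitem{TA}
M.~H. Trinh and H.-S. Ahn.
Theory and applications of matrix-weighted consensus.
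arXiv:1703.00129, 2017.

\bibitem{TTA}
Q.~V. Tran, M.~H. Trinh, and H.-S. Ahn.
Discrete-time matrix-weighted consensus.
arXiv:2006.15530, 2020.

\bibitem{PF}
M.~Pavone and E.~Frazzoli.
Decentralized policies for geometric pattern formation and path coverage.
\emph{Journal of Dynamic Systems, Measurement, and Control}, 129(5):633--643, 2007.

\bibitem{HJ}
R.~A. Horn and C.~R. Johnson.
\emph{Matrix Analysis}, 2nd edition.
Cambridge University Press, 2013.

\end{thebibliography}

\end{document}
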